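# Warm-starting Push-Relabel in a Single Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Vassilvitskii, and Wang showed that Push-Relabel, seeded with a predicted pseudo-flow of error $\eta$, can find a minimum cut in time $O(\eta\cdot n^2)$. Their algorithm repairs the prediction in several phases, using a sequence of auxiliary networks. We give a short proof of their theorem that needs one run of Push-Relabel on the original network, with the *global relabeling heuristic* and with every deficit node acting as a sink. Each global relabeling is followed by the cancellation of at least one unit of deficit, and a cut identity shows that at most $2\eta$ units can be cancelled. The algorithm does not need to know $\eta$, and its running time improves to $O((\eta+1)\cdot m)$.

## 1 Introduction

Push-Relabel, due to Goldberg and Tarjan [9], is a standard method for computing maximum flows and minimum cuts. On a network with $n$ nodes and $m$ edges it takes $O(n^2m)$ time, and with suitable heuristics it is much faster in practice [2].

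Applications often solve many similar instances, so one would like to start from a *predicted* flow and pay only for its error. Guarantees of this kind were first obtained for augmenting path algorithms [3, 14]. Davies, Vassilvitskii, and Wang [4] then proved one for Push-Relabel. Their main obstacle is that a prediction may have deficits and may saturate no cut, while the classical algorithm starts from a pre-flow that saturates a cut.

In this work, we show that neither defect has to be repaired in advance. The resulting proof consists of three short lemmas and uses no outside results.

### 1.1 Preliminaries

**Graph, flow and cut concepts.** The network $G=(V,E)$ is directed and connected, with no parallel edges, so $n-1\le m\le n^2$. It has integer capacities $c_e\ge0$, a source $s$, and a sink $t$. The remaining nodes are *inner* nodes.

A *pseudo-flow* is an integer vector $f$ with $0\le f_e\le c_e$ for all $e$. The *excess* $\mathsf{exc}_f(u)$ and *deficit* $\mathsf{def}_f(u)$ of an inner node are the positive and negative parts of its inflow minus its outflow. If all of these vanish, $f$ is a *feasible flow*, and its value is its net outflow from $s$.

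For each $e=(u,v)\in E$, the *residual graph* $G_f$ has an edge $(u,v)$ of capacity $c_e-f_e$ and an edge $(v,u)$ of capacity $f_e$. Residual edges of capacity zero are omitted. For $X\subseteq V$, let $c(X)$ and $c_f(X)$ be the total capacity leaving $X$ in $G$ and in $G_f$, respectively. We call $X$ a *cut* if $s\in X$ and $t\notin X$, and we say $f$ *saturates* it if $c_f(X)=0$. A function on nodes is extended to sets by summation.

**Prediction and error metric.** The prediction is an arbitrary pseudo-flow $\hat f$. We use the error metric of [4].

**Definition 1.** The *error* of $\hat f$ is the least integer $\eta$ for which both of the following hold.

1. There is a feasible flow $f'$ in $G_{\hat f}$, sending at most $\eta$ units out of $s$, such that $\hat f+f'$ saturates some cut $X_0$.
2. The excesses and deficits of the inner nodes under $\hat f$ sum to at most $\eta$.

The net amount that $f'$ carries across $X_0$ is its net outflow from $s$. Adding $f'$ lowers the residual capacity of $X_0$ by this amount, down to zero. Hence

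$$c_{\hat f}(X_0)\le\eta. \tag{1}$$

**Push-Relabel.** We use the form of Push-Relabel with supplies and demands. Fix an integer *supply* $\lambda\ge0$, and let $q(s)=\lambda$, $q(t)=-\lambda$, and $q(u)=0$ for inner $u$. The *balance* of a node is

$$b_f(u)=q(u)+\sum_{e\text{ into }u}f_e-\sum_{e\text{ out of }u}f_e .$$

We now set $\mathsf{exc}_f(u)=\max\{b_f(u),0\}$ and $\mathsf{def}_f(u)=\max\{-b_f(u),0\}$ at every node, including $s$ and $t$. This changes nothing at inner nodes. The balances sum to zero, so total excess equals total deficit, and we write

$$\Phi(f)=\mathsf{exc}_f(V)=\mathsf{def}_f(V).$$

Each node has a *height* $h(u)\in\{0,\dots,n\}$. A node is *active* if it has excess and $h(u)<n$. A residual edge $(u,v)$ is *admissible* if $h(u)=h(v)+1$. The operations are the usual ones.

- A *push* sends flow from an active node $u$ along an admissible edge. The amount is the smaller of $\mathsf{exc}_f(u)$ and the edge's residual capacity.
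- A *relabel* applies to an active node $u$ with no admissible edge. It sets $h(u)$ to one more than the least height of a residual out-neighbor, capped at $n$ (and to $n$ if there is none).
- A *global relabel* sets every $h(u)$ to the distance in $G_f$ from $u$ to the nearest deficit node, or to $n$ if $u$ can reach none.

### 1.2 Technical contribution

We prove the main theorem of [4] with a stronger bound.

**Theorem 1.** *Let $\hat f$ be a predicted pseudo-flow with error $\eta$ on a network $G$. A warm-start version of Push-Relabel (Algorithm 1), which is not given $\eta$, finds a minimum cut in time $O((\eta+1)\cdot m)$. A second run finds a maximum flow within the same bound. In particular, both take time $O(\eta\cdot n^2)$ for $\eta\geq 1$.*

When $\eta=0$, each run consists of one breadth-first search. The algorithm also keeps the worst-case bound $O(n^2m)$ for every prediction (Appendix A).

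The proof in [4] first augments $\hat f$ until it saturates a cut. It then moves all excess to the $s$-side of the cut, and finally moves all deficit to the $t$-side by reversing the network. Each step solves an auxiliary flow problem, whose cost is bounded through a potential that weights excess by height. An unknown $\eta$ is handled by doubling.

We instead give $s$ a very large excess and $t$ a very large deficit. All three steps then become the same task, which is to push excess toward deficit. The total excess is now huge, so we do not track how it moves. We count only the units that are *cancelled* against a deficit. The cut $X_0$ shows that there are at most $2\eta$ of these, although the algorithm never looks for $X_0$.

Our proof relies on global relabeling where [4] relies on gap relabeling. We do not reprove their separate result on gap relabeling alone [4, Theorem 2].

### 1.3 Related work

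The closest work is [4], from which we take the problem, the error metric, and the theorem. Our stopping condition, a saturated cut with all excess on one side and all deficit on the other, is that of their Lemma 6. It is also the optimality condition of Hochbaum's pseudoflow algorithm [11]. The min-max relation in our Lemma 3 is a form of Gale's supply-demand theorem [5].

The algorithmic ingredients are classical. Push-Relabel with both excesses and deficits appears in [10], and global relabeling in [9, 2]. Pushing flow through distance layers in order goes back to Karzanov [12]. Goldberg and Kennedy [8] analyzed global relabeling for bipartite matching and assignment, and the idea that each global update lets a unit of excess reach a terminal comes from their work. Treating imbalances as additional sources and sinks underlies the dynamic cut algorithms of Kohli and Torr [13] and of Goldberg et al. [7]. Our contribution is to combine these ingredients into a direct bound in terms of the prediction error.

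Polak and Zub [14] and Davies et al. [3] warm-start Ford-Fulkerson in time $O(m\|f^*-\hat f\|_1)$, where $f^*$ is a maximum flow. Theorem 1 gives Push-Relabel the same dependence on $m$. Much faster worst-case bounds are known by other methods [1]. As in [4], our subject is Push-Relabel itself.

## 2 Global Relabeling Push-Relabel

The algorithm works in rounds, each of which begins with a global relabel.

---

**Algorithm 1: Warm-start Push-Relabel with Global Relabeling**

**Input:** network $G$, pseudo-flow $\hat f$, supply $\lambda$.

Set $f=\hat f$ and repeat:

1. Perform a global relabel. If no node is active, **return** $f$ and $S=\{u:h(u)=n\}$.
2. *Sweep.* Visit the nodes of height below $n$, from highest to lowest. At each node $u$, scan its residual edges once, pushing along the admissible ones for as long as $u$ has excess.
3. Spend up to $O(m)$ time on further pushes and relabels, chosen by any rule.

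---

Step 3 may be empty. It lets the algorithm run ordinary Push-Relabel between global relabels, as implementations do, at no cost to the analysis.

We first show that every sweep makes progress.

**Lemma 1.** *Each round takes $O(m)$ time. No operation increases $\Phi$, and each sweep decreases it by at least $1$.*

*Proof.* Step 1 is a backward breadth-first search from the deficit nodes, which also sorts the nodes by height. The sweep spends constant time per node and edge. So a round takes $O(m)$ time.

A node never pushes more than its excess. Thus no deficit is ever created or enlarged, and $\Phi$ never increases.

After Step 1, the nodes of height $0$ are exactly the deficit nodes. Every node $u$ with $0<h(u)<n$ has an admissible edge, namely the first edge of a shortest path to a deficit node. Only a push from $u$ can use up this edge or reduce the excess of $u$. So if such a node holds excess at any time before its visit, it pushes during its visit.

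Some node is active when the sweep starts, so the sweep makes at least one push. Suppose its last push enters a node $v$ of positive height. Since $v$ has no deficit, it now has excess. Since $v$ is lower than the node being visited, its visit is still to come. So $v$ pushes later in the sweep, a contradiction.

Hence the sweep pushes into a node of height $0$. The first push into that node reduces its deficit by at least $1$. $\square$

## 3 Warm-starting Push-Relabel with General Pseudo-flows

It remains to bound how far $\Phi$ can fall, and to identify the set $S$.

### 3.1 Counting sweeps with a cut

For any $X\subseteq V$, define

$$g(X)=q(X)-c(X),\qquad \Delta_f(X)=c_f(X)+\mathsf{def}_f(X)+\mathsf{exc}_f(V\setminus X).$$

The quantity $g(X)$ is the supply in $X$ minus the capacity available to carry it out, and it does not depend on $f$. The quantity $\Delta_f(X)$ is nonnegative. It vanishes exactly when no residual edge leaves $X$, all excess is inside $X$, and all deficit is outside.

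**Lemma 2.** *For every pseudo-flow $f$ and every $X\subseteq V$,*

$$b_f(X)=g(X)+c_f(X), \tag{2}$$

$$\Phi(f)=g(X)+\Delta_f(X). \tag{3}$$

*Proof.* Let $F$ be the flow leaving $X$ minus the flow entering $X$. Then $b_f(X)=q(X)-F$ and $c_f(X)=c(X)-F$, which gives (2). For (3), write

$$\Phi(f)=\mathsf{exc}_f(X)+\mathsf{exc}_f(V\setminus X)=b_f(X)+\mathsf{def}_f(X)+\mathsf{exc}_f(V\setminus X)$$

and substitute (2). $\square$

This identity gives both the running time and the optimality of the output.

**Lemma 3.** *For every $X\subseteq V$, Algorithm 1 makes at most $\Delta_{\hat f}(X)$ sweeps. Its output $(f,S)$ satisfies $\Delta_f(S)=0$ and*

$$\Phi(f)=g(S)=\max_{X\subseteq V}g(X).$$

*Proof.* By (3), $\Phi$ starts at $g(X)+\Delta_{\hat f}(X)$ and never falls below $g(X)$. Lemma 1 then bounds the number of sweeps by $\Delta_{\hat f}(X)$.

At termination, $S$ is the set of nodes that cannot reach a deficit node in $G_f$. So $S$ contains no deficit, and no residual edge leaves it. It contains all the excess, because no node is active. Thus $\Delta_f(S)=0$, and (3) gives $g(S)=\Phi(f)\ge g(X)$ for every $X$. $\square$

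### 3.2 Finding a min-cut

*Proof of Theorem 1 (minimum cut).* Run Algorithm 1 with $\lambda=1+\sum_e c_e$. With this supply, $s$ has excess and $t$ has deficit under every pseudo-flow. Since $\Delta_f(S)=0$, we get $s\in S$ and $t\notin S$, so $S$ is a cut. Every cut $X$ has $g(X)=\lambda-c(X)$, and $S$ maximizes $g$. Hence $S$ is a minimum cut.

For the running time, take the cut $X_0$ from Definition 1. As $s$ has no deficit and $t$ has no excess, only inner nodes contribute to the last two terms of

$$\Delta_{\hat f}(X_0)=c_{\hat f}(X_0)+\mathsf{def}_{\hat f}(X_0)+\mathsf{exc}_{\hat f}(V\setminus X_0).$$

The first term is at most $\eta$ by (1), and the other two sum to at most $\eta$ by Definition 1. By Lemma 3 there are at most $2\eta$ sweeps, so the time is $O((\eta+1)\cdot m)$. $\square$

This proves Theorem 1 of [4] as stated there.

### 3.3 From min-cut to max-flow

The proof in [4] also produces a maximum flow. We obtain one by changing the supply.

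*Proof of Theorem 1 (maximum flow).* Let $S$ be the minimum cut just found. Run Algorithm 1 again from $\hat f$, now with $\lambda=c(S)$. All quantities below refer to this supply.

Every cut $X$ has $g(X)=c(S)-c(X)\le0$. Every other set has $q(X)\le0$, and so $g(X)\le0$ as well. By Lemma 3 the output has $\Phi(f)=0$, so all balances vanish. Thus $f$ is a feasible flow of value $c(S)$. No feasible flow has value above the capacity of a cut, so $f$ is a maximum flow.

By Lemma 1, the number of sweeps is at most $\Phi(\hat f)$. Let $A$ and $D$ be the total excess and total deficit of the inner nodes under $\hat f$, so that $A+D\le\eta$. By (1) and (2),

$$b_{\hat f}(X_0)=g(X_0)+c_{\hat f}(X_0)\le\eta,\qquad b_{\hat f}(V\setminus S)=-b_{\hat f}(S)=-c_{\hat f}(S)\le0 .$$

The set $X_0$ consists of $s$ and inner nodes, so $\mathsf{exc}_{\hat f}(s)\le\eta+D$. The set $V\setminus S$ consists of $t$ and inner nodes, so $\mathsf{exc}_{\hat f}(t)\le D$. Therefore $\Phi(\hat f)\le A+\eta+2D\le3\eta$, and this run also takes time $O((\eta+1)\cdot m)$. $\square$

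## 4 Conclusions

Once deficit nodes act as sinks, Push-Relabel with global relabeling can start from any pseudo-flow. It then finds a minimum cut with at most $2\eta+1$ global relabels and linear work between them. It would be interesting to know whether a comparable analysis holds when global relabels are performed much less often, or for minimum cost flow.

## References

[1] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[2] B. V. Cherkassky and A. V. Goldberg. On implementing the push-relabel method for the maximum flow problem. *Algorithmica* 19(4), 1997.

[3] S. Davies, B. Moseley, S. Vassilvitskii, and Y. Wang. Predictive flows for faster Ford-Fulkerson. *ICML*, 2023. arXiv:2303.00837.

[4] S. Davies, S. Vassilvitskii, and Y. Wang. Warm-starting Push-Relabel. *NeurIPS*, 2024. Statement numbers refer to arXiv:2405.18568.

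[5] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.

[6] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18(1), 1989.

[7] A. V. Goldberg, S. Hed, H. Kaplan, P. Kohli, R. E. Tarjan, and R. F. Werneck. Faster and more dynamic maximum flow by incremental breadth-first search. *ESA*, 2015.

[8] A. V. Goldberg and R. Kennedy. Global price updates help. *SIAM Journal on Discrete Mathematics* 10(4), 1997.

[9] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM* 35(4), 1988.

[10] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research* 15(3), 1990.

[11] D. S. Hochbaum. The pseudoflow algorithm: A new algorithm for the maximum-flow problem. *Operations Research* 56(4), 2008.

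[12] A. V. Karzanov. Determining the maximal flow in a network by the method of preflows. *Soviet Mathematics Doklady* 15, 1974.

[13] P. Kohli and P. H. S. Torr. Efficiently solving dynamic Markov random fields using graph cuts. *ICCV*, 2005.

[14] A. Polak and M. Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.

## A More Discussion on Warm-starting Push-Relabel

Nothing in this appendix is needed for Theorem 1.

### A.1 Valid heights and the worst case

Call the heights *valid* if every deficit node has height $0$ and $h(u)\le h(v)+1$ for every residual edge $(u,v)$. Algorithm 1 keeps the usual invariants of Push-Relabel, and with them the usual worst-case bound.

**Lemma 4.** *From the first global relabel onward, the heights are valid and never decrease. Algorithm 1 makes at most $n^2+1$ sweeps, so it takes $O(n^2m)$ time for every prediction.*

*Proof.* A global relabel produces valid heights. A push creates no deficit, and the only residual edge it can create points upward. A relabel raises one node without a deficit and preserves the edge inequalities by definition. So the heights stay valid. Valid heights are lower bounds on the distances to deficit nodes, so a later global relabel lowers none of them.

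At the end of a sweep, no active node has an admissible edge. Indeed, a node that keeps excess after its visit has saturated all its admissible edges, no node receives flow after its visit, and pushes create no admissible edges.

Suppose no height rises in the following Step 3 or in the next Step 1. Then Step 3 is empty, since its first operation would have been a relabel. So after Step 1 it is still true that no active node has an admissible edge. But after a global relabel every active node has one. Hence no node is active, and the algorithm returns.

Thus every sweep but the last is followed by a rise in height, and the heights rise by at most $n^2$ in total. $\square$

### A.2 The classical initialization

In the min-cut run, one may first saturate all residual edges leaving $s$. This is the usual way to start Push-Relabel, and it is also how the parametric algorithm of [6] restarts it. Since $s$ keeps a positive excess, $\Phi$ does not increase. By (3), neither does $\Delta_f(X_0)$, so the bound of $2\eta$ sweeps still holds.

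With this initialization, $h(s)=n$ and $h(t)=0$ throughout. If $\hat f$ is a pre-flow, meaning that no inner node has a deficit, then $t$ is the only deficit node. Algorithm 1 is then exactly the min-cut stage of the Goldberg-Tarjan algorithm with global relabeling, under a particular order of operations.
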